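# How Rough Should the Data Be? Optimal Inputs for Kernel Recovery in Nonlinear Integral Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inputs used to learn the kernel of an integral operator can often be chosen, which raises the question of how rough they should be. For linear operators, the optimal roughness found so far is a property of the Tikhonov estimator and disappears under spectral cut-off. We show that nonlinear operators of peridynamic type have an optimal roughness that no estimator can remove. For kernels with Hölder smoothness $\beta_1$ in the bond and $\beta_2$ in the relative displacement, we determine the minimax rate under Gaussian inputs of every Hurst index $H\in(0,1)$, in all dimensions. We also determine the best rate over all input designs, including adaptive ones, and attain it in the small-noise limit with one coded input on a sufficiently large window. For vector-valued inputs and $\beta_1<\beta_2$, the optimal roughness is $H=\beta_1/\beta_2$, and no design of any kind has a better exponent. For scalar inputs, every Gaussian law with stationary increments loses a power of the sample size.

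## 1. Introduction

Many nonlocal models express the response at a point as a sum of pairwise interactions, each depending on the separation of two points and on the difference of their states. Bond-based peridynamics [17, 20] and nonlocally coupled oscillators [11] are two examples. The resulting operator is

$$
R_\phi[u](x):=\int_{\mathcal S}\phi\bigl(s,\,u(x+s)-u(x)\bigr)\,ds,\qquad x\in\Omega, \tag{1.1}
$$

where $u:\mathbb R^d\to\mathbb R^n$ is the input. The kernel $\phi(s,z)$ is a component of the force in a bond $s$ with relative displacement $z$. We wish to recover $\phi$ from $M$ inputs and their noisy outputs.

Wang, Lu and Yu [19] asked how the roughness of the inputs affects kernel recovery, and whether some level of roughness is optimal. They consider kernels $\phi(s)$, a normal operator with eigenvalues of order $k^{-\gamma}$, and a source condition of order $\beta$. As the data become rougher, their rate for the Tikhonov estimator first improves and then deteriorates. They call these the under-rough and over-rough regimes.

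The deterioration is caused by the saturation of Tikhonov regularization [7]. Under the same assumptions, spectral cut-off has squared error $O(\sigma^{4\beta/(2\beta+\gamma+1)})$ for every $\gamma$ [5], and this always improves with roughness. The design question therefore remains: *is there a roughness that is optimal when the estimator is unrestricted, and can any other choice of inputs do better?* We answer both parts for (1.1).

**Related work.** Identifiability and data-adaptive regularization for kernel learning are developed in [14]. Minimax rates are proved in [22] and attained by a divide-and-conquer Tikhonov method in [13]. These rates, like those of [19], assume an eigenvalue decay and measure smoothness in the eigenbasis of the normal operator. That basis generally changes with the inputs, whereas a comparison of designs needs a fixed class of kernels. Rough inputs are known to help in learning linear operators [6], and a single input can identify finitely many coefficients of an analytic system [2].

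At one output point and with $d=n=1$, (1.1) is the continuously additive model of functional regression [15, 16]. Wang and Ruppert [21] obtain minimax prediction rates for it under an assumed eigenvalue decay, and they leave recovery of the kernel open. The mechanism behind our over-rough regime is familiar in probability: averaging along a rougher path is more strongly smoothing [4, 9].

**Main results.** Let $\bar\sigma=\sigma/\sqrt M$ be the effective noise level, and let $\phi$ have smoothness $\beta_1$ in $s$ and $\beta_2$ in $z$. The minimax squared error is of order $\bar\sigma^{4/(2+\kappa)}$, with $\kappa$ as follows. The second row carries an explicit logarithm when $n=2$.

| Inputs | $\kappa$ |
|---|---|
| Best of all designs | $\kappa_0=\dfrac{2d}{\beta_1}+\dfrac n{\beta_2}$ |
| Gaussian, under-rough ($H\ge H^*$) | $\kappa_{\rm u}(H)=\kappa_0+\dfrac{2H}{\beta_1}-\dfrac{\min(n,2)}{\beta_2}$ |
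| Gaussian, over-rough ($H<H^*$) | $\kappa_{\rm o}(H)=\kappa_0+d\Bigl(\dfrac1{H\beta_2}-\dfrac1{\beta_1}\Bigr)$ |

Here $H^*$ is the unique positive solution of $\kappa_{\rm u}=\kappa_{\rm o}$. For $n\ge2$ it equals $\beta_1/\beta_2$, and the three values of $\kappa$ coincide there.

**Contributions.**

(1) We prove a phase transition in the minimax rate itself (Theorem 3.1). We assume no eigenvalue decay, source condition or shared eigenbasis. The lower bounds cover every estimator, including neural networks.

(2) We find the best rate over all adaptive designs. On a sufficiently large window, one deterministic input attains it as $\sigma\to0$ (Theorem 4.1).

(3) We find the best exponent over Gaussian designs and determine exactly when it equals the unrestricted optimum (Theorem 4.2).

**Notation.** The main symbols are listed below. Constants $c,C>0$ may change from line to line and never depend on $M$, $\sigma$ or $\phi$. We write $\|\cdot\|_{(a)}$ for the $L^2$-Sobolev norm of order $a$, and $\widehat F(\eta)=\int F(s)e^{-is\cdot\eta}ds$ for the Fourier transform.

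| Symbol | Description | Symbol | Description |
|---|---|---|---|
| $s,\ \eta\in\mathbb R^d$ | bond; its frequency | $\beta_1,\beta_2$ | smoothness in $s$; in $z$ |
| $z,\ \xi\in\mathbb R^n$ | displacement; its frequency | $\mathcal F,\ K$ | kernel class; error region |
| $V,\ f$ | variogram; spectral density | $H,\ \alpha=H+d/2$ | Hurst index; spectral decay |
| $\sigma,\ \bar\sigma$ | noise; effective noise | $\mathcal R,\ \mathcal R^*$ | minimax risk; its optimum |

Section 2 sets up the problem and states the stability estimate behind the Gaussian upper bound. Section 3 gives the Gaussian rates, Section 4 treats optimal design, and Section 5 concludes. The proofs are in the appendices.

## 2. Mathematical framework

### 2.1. Problem setting

Let $\mathcal S,\Omega\subset\mathbb R^d$ be nonempty bounded open sets, with $\mathcal S\subset(-\delta,\delta)^d$ convex. We observe Borel inputs $u_m:\mathbb R^d\to\mathbb R^n$ and

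$$
b_m=R_\phi[u_m]+\sigma\varepsilon_m,\qquad m=1,\dots,M,
$$

where the $\varepsilon_m$ are independent standard Gaussian white noises on $L^2(\Omega)$.

**Definition 2.1 (Smoothness class).** Fix $\beta_1,\beta_2,\mathcal E>0$. The class $\mathcal F$ consists of all $\phi:\mathcal S\times\mathbb R^n\to\mathbb R$ such that

$$
\phi(\cdot,0)=0,\qquad \sup_z\|\phi(\cdot,z)\|_{C^{\beta_1}(\mathcal S)}\le\mathcal E,\qquad \sup_s\|\phi(s,\cdot)\|_{C^{\beta_2}(\mathbb R^n)}\le\mathcal E .
$$

The $C^\beta$ norm bounds the derivatives of order at most $\lceil\beta\rceil-1$, together with the Hölder constant of exponent $\beta-\lceil\beta\rceil+1$ of the highest ones.

The first condition says that an undeformed bond carries no force. Some such normalization is necessary, because a mean-zero function of $s$ alone does not affect the output.

We measure the error on a fixed compact set $K\subset(\mathcal S\setminus\{0\})\times\mathbb R^n$ with nonempty interior. The point $s=0$ is excluded because a continuous input does not stretch very short bonds. The kernel is also unknown outside $K$.

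### 2.2. Designs and data roughness

**Definition 2.2 (Designs).** A *design* selects each $u_m$ measurably from the earlier observations and independent randomness. Its minimax risk, and the optimal risk, are

$$
\mathcal R:=\inf_{\hat\phi}\sup_{\phi\in\mathcal F}\mathbb E\|\hat\phi-\phi\|^2_{L^2(K)},\qquad \mathcal R^*:=\inf_{\text{designs}}\mathcal R .
$$

In a *Gaussian design*, the inputs are independent copies of one measurable random field $u$, whose law does not depend on $M$ or $\sigma$. The $n$ components of $u$ are i.i.d. centered Gaussian fields with stationary increments and continuous variogram $V(t)=\mathbb E|u^1(x+t)-u^1(x)|^2$.

As in [19], roughness is measured by spectral decay.

**Assumption 2.3 (Data roughness).** For some $H\in(0,1)$ and $\alpha=H+d/2$,

$$
V(t)=\int|e^{it\cdot\eta}-1|^2f(\eta)\,d\eta,\qquad 2c_0(1+|\eta|)^{-2\alpha}\le f(\eta)\le C_0|\eta|^{-2\alpha},
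$$

where $f$ is even and $c_0,C_0>0$. Moreover, $V$ is smooth on $\mathbb R^d\setminus\{0\}$.

Fractional Brownian fields and Matérn fields of index $H$ satisfy this assumption. It implies that $u$ has a Hölder continuous version and that $V(t)\asymp|t|^{2H}$ for $|t|\le1$. A smaller $H$ means rougher data.

### 2.3. From data roughness to ill-posedness

Put $X(s)=u(s)-u(0)$. The next lemma bounds the cost of extracting a linear functional of the kernel from the output.

**Lemma 2.4 (Stability).** *Under Assumption 2.3, let $K'\subset(\mathcal S\setminus\{0\})\times\mathbb R^n$ be compact. For every smooth $\mathbb R^n$-valued $\Psi$ supported in $K'$, there is a Borel functional $W$ of $X|_{\mathcal S}$ such that*

$$
\mathbb E\bigl[W(X)\,R_\phi[u](0)\bigr]=\iint\phi\,\operatorname{div}_z\Psi\,ds\,dz \tag{2.1}
$$

*for every bounded Borel $\phi$, and*

$$
\mathbb E\,W(X)^2\le C\iint|\widehat\Psi(\eta,\xi)|^2\bigl(1+|\eta|+|\xi|^{1/H}\bigr)^{2\alpha}d\eta\,d\xi . \tag{2.2}
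$$

*The constant depends only on $K'$ and the input law.*

The proof is in Appendix A. Informally, a mode of the kernel with frequencies $(\eta,\xi)$ is seen with strength $|\xi|^2(|\eta|+|\xi|^{1/H})^{-2\alpha}$. In the bond direction this is $|\eta|^{-2\alpha}$, the decay found for convolution in [19], and it improves with roughness. In the displacement direction it is $|\xi|^{-d/H}$, which worsens with roughness. A linear operator has only the first direction.

## 3. Convergence analysis for Gaussian inputs

Let $\kappa_0,\kappa_{\rm u},\kappa_{\rm o}$ be as in the first table. Set $\mathsf L=\log(1/\bar\sigma)$ if $n=2$, and $\mathsf L=1$ otherwise.

**Theorem 3.1 (Minimax rates).** *Consider a Gaussian design satisfying Assumption 2.3, and fix $\sigma_0>0$. For $\sigma\ge\sigma_0$ and all sufficiently small $\bar\sigma$,*

$$
\mathcal R\asymp(\mathsf L\bar\sigma^2)^{\frac2{2+\kappa_{\rm u}(H)}}+(\bar\sigma^2)^{\frac2{2+\kappa_{\rm o}(H)}} . \tag{3.1}
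$$

*The lower bound does not require $\sigma\ge\sigma_0$.*

The proof is in Appendices B and C. Since $\kappa_{\rm u}$ increases with $H$ and $\kappa_{\rm o}$ decreases, the exponent in (3.1) has a unique peak at $H^*$ whenever $H^*<1$. Explicitly,

$$
H^*=\frac{\beta_1}{\beta_2}\quad(n\ge2),\qquad\qquad H^*\,\frac{d+2H^*}{d+H^*}=\frac{\beta_1}{\beta_2}\quad(n=1). \tag{3.2}
$$

For $d=n=1$, the under-rough rate is $\bar\sigma^{4\beta_1/(2\beta_1+2\alpha+1)}$, which is the under-rough rate of [19] with $\gamma=2\alpha$. If also $\beta_1=\beta_2$, the peak is at $H^*=1/\sqrt2$. In all dimensions $H^*\to0$ as $\beta_2\to\infty$, so the over-rough regime disappears when the dependence on displacement is easy to learn.

The theorem lets $M$ grow. The next result, proved in Appendix E, shows why one cannot instead condition on finitely many Gaussian inputs and let $\sigma\to0$.

**Proposition 3.2 (Fixed continuous inputs).** *For any fixed Hölder continuous inputs $u_1,\dots,u_M$ and any $a>0$, we have $\sigma^{-a}\mathcal R\to\infty$ as $\sigma\to0$.*

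## 4. Optimal design of the inputs

We now remove all restrictions on the inputs. Let $P=2\delta(2n+1)$, and let $M_0$ be the number of translates of $\Omega$ needed to cover $[0,P]^d$. Thus $M_0=1$ when $\Omega$ contains a translate of this cube.

**Theorem 4.1 (Best rate over all designs).** *For all $M\ge M_0$ and $\sigma>0$ with $\bar\sigma$ sufficiently small,*

$$
\mathcal R^*\asymp\bar\sigma^{\frac4{2+\kappa_0}} .
$$

*The lower bound holds for every $M\ge1$. The upper bound is attained by translates of one bounded deterministic input, which depends on $\bar\sigma$.*

The proof is in Appendices B and D. This theorem includes the limit $\sigma\to0$ with $M$ fixed, and it shows that adaptivity gains at most a constant. The input it uses is discontinuous and finely structured. The next result says when an ordinary random field does as well.

**Theorem 4.2 (Optimal roughness).** *Fix $\sigma>0$, let $M\to\infty$, and put $\kappa^*=\kappa_{\rm o}(\min(H^*,1))$.*

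*(i) Every Gaussian design, whatever its variogram, satisfies*

$$
\limsup_{M\to\infty}\ \bar\sigma^{-\frac4{2+\kappa^*}}\,\mathcal R>0 .
$$

*Under Assumption 2.3, the exponent $4/(2+\kappa^*)$ is attained at $H=H^*$ if $H^*<1$, and is approached as $H\uparrow1$ otherwise.*

*(ii) Let $n\ge2$ and $\beta_1<\beta_2$, and use fractional Brownian inputs with $H=\beta_1/\beta_2$. Then $\mathcal R\asymp\mathcal R^*$ if $n\ge3$, and $\mathcal R\asymp(\log M)^{2/(2+\kappa_0)}\mathcal R^*$ if $n=2$. Every other $H\in(0,1)$ loses a power of $M$.*

*(iii) We have $\kappa^*=\kappa_0$ if and only if $n\ge2$ and $\beta_1\le\beta_2$. In all other cases, every Gaussian design loses a power of $M$ against $\mathcal R^*$ along a subsequence.*

The proof is in Appendix C.

**Remark 4.3 (Meaning of the ratio).** At accuracy $r$, the kernel is resolved on boxes of width $r^{1/\beta_1}$ and height $r^{1/\beta_2}$. Across one width, the input moves by about $r^{H/\beta_1}$. If this is much less than the height, neighboring boxes are visited together and are hard to tell apart. If it is much more, the output averages over many boxes. The two lengths agree exactly when $H=\beta_1/\beta_2$.

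For example, let $d=n=3$, $\beta_1=2$ and $\beta_2=4$. The exponents at $H=\frac14,\frac12,\frac34$ are $\frac{16}{29},\frac{16}{23},\frac{16}{24}$, and no design exceeds $\frac{16}{23}$.

## 5. Discussion and conclusion

Once the force law is unknown, data can be too rough for every estimator. For vector-valued inputs and $\beta_1<\beta_2$, the resulting design rule is to take the Hurst index equal to the ratio of the two smoothness exponents. Neither non-Gaussian nor adaptive inputs improve the exponent obtained in this way.

Three questions are left open. First, the Gaussian upper bound assumes that $\sigma$ is bounded below, and we have not determined the rate when $\sigma\to0$ while $M$ grows slowly. Second, our estimators use the design and the smoothness exponents. We do not know whether penalized least squares attains (3.1). Third, $\mathcal F$ contains general bounded bond forces. Structural constraints, such as the central and separable forces of [20], give smaller classes and may move the optimum.

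## References

[1] E. Arias-Castro, E. J. Candès, and M. A. Davenport, *On the fundamental limits of adaptive sensing*, IEEE Trans. Inform. Theory, 59 (2013), pp. 472–481.

[2] N. Boullé, D. Halikias, S. E. Otto, and A. Townsend, *One-shot identification of analytic systems*, arXiv:2611.30470.

[3] J. Bergh and J. Löfström, *Interpolation Spaces*, Springer, 1976.

[4] R. Catellier and M. Gubinelli, *Averaging along irregular curves and regularisation of ODEs*, Stochastic Process. Appl., 126 (2016), pp. 2323–2366.

[5] L. Cavalier, *Nonparametric statistical inverse problems*, Inverse Problems, 24 (2008), 034004.

[6] M. V. de Hoop, N. B. Kovachki, N. H. Nelsen, and A. M. Stuart, *Convergence rates for learning linear operators from noisy data*, SIAM/ASA J. Uncertain. Quantif., 11 (2023), pp. 480–513.

[7] H. W. Engl, M. Hanke, and A. Neubauer, *Regularization of Inverse Problems*, Kluwer, 1996.

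[8] E. E. Fenimore and T. M. Cannon, *Coded aperture imaging with uniformly redundant arrays*, Appl. Opt., 17 (1978), pp. 337–347.

[9] D. Geman and J. Horowitz, *Occupation densities*, Ann. Probab., 8 (1980), pp. 1–67.

[10] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.

[11] Y. Kuramoto and D. Battogtokh, *Coexistence of coherence and incoherence in nonlocally coupled phase oscillators*, Nonlinear Phenom. Complex Syst., 5 (2002), pp. 380–385.

[12] Y. W. Lee and M. Schetzen, *Measurement of the Wiener kernels of a non-linear system by cross-correlation*, Internat. J. Control, 2 (1965), pp. 237–254.

[13] H. Li, F. Lu, and S. Zhang, *A divide-and-conquer method for learning convolution kernels in operators*, arXiv:2612.50158.

[14] F. Lu, Q. An, and Y. Yu, *Nonparametric learning of kernels in nonlocal operators*, J. Peridyn. Nonlocal Model., 6 (2024), pp. 347–370.

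[15] M. W. McLean, G. Hooker, A.-M. Staicu, F. Scheipl, and D. Ruppert, *Functional generalized additive models*, J. Comput. Graph. Statist., 23 (2014), pp. 249–269.

[16] H.-G. Müller, Y. Wu, and F. Yao, *Continuously additive models for nonlinear functional regression*, Biometrika, 100 (2013), pp. 607–622.

[17] S. A. Silling, *Reformulation of elasticity theory for discontinuities and long-range forces*, J. Mech. Phys. Solids, 48 (2000), pp. 175–209.

[18] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[19] J. Wang, F. Lu, and Y. Yu, *When rough data helps: A phase transition in convergence rates for kernel recovery in integral operators*, arXiv:2606.17672.

[20] J. Wang, X. Tian, Z. Zhang, S. Silling, S. Jafarzadeh, and Y. Yu, *Monotone peridynamic neural operator for nonlinear material modeling with conditionally unique solutions*, Comput. Methods Appl. Mech. Engrg., 453 (2026), 118792.

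[21] X. Wang and D. Ruppert, *Optimal prediction in an additive functional model*, arXiv:1301.4954.

[22] S. Zhang, X. Wang, and F. Lu, *Minimax rates for learning kernels in operators*, arXiv:2502.20368.

## Appendix A. Proof of Lemma 2.4

Put $v=\sqrt V$, which is smooth and positive away from $0$. Let $\rho(s,t)$ be the correlation of $X^1(s)$ and $X^1(t)$. Let $g$ be the standard Gaussian density on $\mathbb R^n$, and let $h_{\mathbf k}$, $\mathbf k\in\mathbb N_0^n$, be its orthonormal Hermite polynomials. Mehler's formula [10] gives

$$
\mathbb E\Bigl[h_{\mathbf k}\Bigl(\frac{X(s)}{v(s)}\Bigr)h_{\mathbf k'}\Bigl(\frac{X(t)}{v(t)}\Bigr)\Bigr]=\mathbf 1_{\mathbf k=\mathbf k'}\,\rho(s,t)^{|\mathbf k|}. \tag{A.1}
$$

Let $\mathcal W_{\mathbf k}$ be the closed span of the variables $h_{\mathbf k}(X(s)/v(s))$, $s\in\mathcal S\setminus\{0\}$. These spaces are mutually orthogonal. We first solve the moment problem in each of them, keeping track of the degree.

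**Lemma A.1.** *Let $D\subset\mathcal S\setminus\{0\}$ be compact, let $a$ be real, smooth and supported in $D$, and let $k=|\mathbf k|\ge1$. There is $W\in\mathcal W_{\mathbf k}$ with $\mathbb E[W h_{\mathbf k}(X(s)/v(s))]=a(s)$ on $\mathcal S\setminus\{0\}$ and*

$$
\mathbb EW^2\le\frac Ck\Bigl(\|a\|_{(\alpha)}^2+k^{\alpha/H}\|a\|_{L^2}^2\Bigr),
$$

*where $C$ does not depend on $a$ or $\mathbf k$.*

*Proof.* **Splitting the spectrum.** Let $L=k^{1/(2H)}$. Define $f_1=c_0(L+|\eta|)^{-2\alpha}$ for $|\eta|\le L$ and $f_1=f$ for $|\eta|>L$, and put $f_2=f-f_1$. Then $f_2$ vanishes for $|\eta|>L$, and $f/2\le f_2\le f$ for $|\eta|\le L$. Assumption 2.3 gives

$$
f_1\ge c_0(L+|\eta|)^{-2\alpha},\qquad \int f_1\le\frac Ck,\qquad \int|\eta|^mf_2\le\frac{C_mL^m}k\quad(m\ge2). \tag{A.2}
$$

For $i=1,2$, let $\mathcal G_i$ be the real Hilbert space of all $F\in L^2(f_i\,d\eta)$ with $F(-\eta)=\overline{F(\eta)}$. Let $\mathbf x_i(s)\in\mathcal G_i$ be the function $e^{\mathrm i s\cdot\eta}-1$, and put $V_i(s)=\|\mathbf x_i(s)\|^2$. The vector $\mathbf x=\mathbf x_1\oplus\mathbf x_2$ satisfies $\langle\mathbf x(s),\mathbf x(t)\rangle=v(s)v(t)\rho(s,t)$.

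On a fixed compact neighborhood of $D$ avoiding $0$, we have $c\le V_2\le V\le C$ uniformly in $k$, because $f_2\ge f/2$ on the unit ball. On this neighborhood define

$$
\mathbf e=\mathbf x_2/\sqrt{V_2},\qquad Y=v\,(V/V_2)^{(k-1)/2}\,\mathbf e^{\otimes(k-1)} .
$$

Thus $\langle Y,\mathbf x_2^{\otimes(k-1)}\rangle=v^k$.

**Derivatives of $Y$.** We claim that near $D$, uniformly in $k$,

$$
\|\partial^jY\|\le C_jL^{|j|}\qquad\text{for every multi-index }j. \tag{A.3}
$$

For $|j|\ge1$, (A.2) gives $\|\partial^j\mathbf x_2\|\le C_jL^{|j|}/\sqrt k$. By the chain rule, $\mathbf e$ satisfies the same bound. Let

$$
\Gamma(s,t)=\langle\mathbf e(s),\mathbf e(t)\rangle=1-\tfrac12\|\mathbf e(s)-\mathbf e(t)\|^2 .
$$

When we differentiate the squared norm and set $t=s$, only terms in which both factors are differentiated survive. Hence each derivative of $\Gamma$ of order $m\ge1$ is $O(L^m/k)$ on the diagonal, where $\Gamma=1$. Now

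$$
\|\partial^j\mathbf e^{\otimes(k-1)}(s)\|^2=\partial_s^j\partial_t^j\,\Gamma(s,t)^{k-1}\big|_{t=s}.
$$

In the chain rule, a term containing $q$ derivatives of $\Gamma$ as factors has coefficient at most $C_jk^q$. The right side is therefore $O(L^{2|j|})$.

For the scalar factor, we check that $|\partial^jV_1|\le C_jL^{|j|}/k$ for all $j$. For $j=0$ this follows from (A.2). For $|j|\ge2$ it follows from $V_1=V-V_2$, the smoothness of $V$, (A.2), and $L^2\ge k$. For $|j|=1$, Taylor's formula with step $c/L$ gives $|\nabla V_1|\le CL\sup|V_1|+CL^{-1}\sup|\nabla^2V_1|$.

Since $0\le V_1/V\le1-c$, the function $-\frac{k-1}2\log(1-V_1/V)$ has derivatives $O(L^{|j|})$ of every order, including order zero. So does its exponential $(V/V_2)^{(k-1)/2}$. This proves (A.3).

**Construction of $W$.** Let $A=aY$, extended by zero. By (A.3),

$$
\int\|\widehat A\|^2(L+|\eta|)^{2\alpha}d\eta\le C\int|\widehat a|^2(L+|\eta|)^{2\alpha}d\eta . \tag{A.4}
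$$

Indeed, multiply $Y$ by a fixed cutoff equal to one on $D$ and rescale $s$ by $L$. The result has uniformly bounded derivatives of each order. It is then a bounded Sobolev multiplier, by the Leibniz rule for integer orders and by interpolation [3] for the others.

Define $T=(2\pi)^{-d}\,\overline{\widehat A}/f_1\in\mathcal G_1\otimes\mathcal G_2^{\otimes(k-1)}$. By Fourier inversion, its contraction with $\mathbf x_1(s)$ is $A(s)-A(0)=A(s)$. Therefore

$$
\langle T,\mathbf x(s)^{\otimes k}\rangle=\langle A(s),\mathbf x_2(s)^{\otimes(k-1)}\rangle=a(s)v(s)^k ,
$$

and by (A.2), $\|T\|^2$ is at most a constant times the left side of (A.4).

The $k$ cyclic shifts of $T$ are mutually orthogonal, because $\mathcal G_1\perp\mathcal G_2$. Their average has the same inner product with $\mathbf x(s)^{\otimes k}$ as $T$, and its squared norm is $\|T\|^2/k$. Project this average onto the closed span of the tensors $(\mathbf x(s)/v(s))^{\otimes k}$, $s\in\mathcal S\setminus\{0\}$. By (A.1), sending these tensors to $h_{\mathbf k}(X(s)/v(s))$ defines an isometry onto $\mathcal W_{\mathbf k}$. The image of the projection is the required $W$, since $L^{2\alpha}=k^{\alpha/H}$. ∎

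*Proof of Lemma 2.4.* By linearity it suffices to treat $\partial_{z_i}\Psi$ for a scalar $\Psi$. Define

$$
G(s,y)=\frac{v(s)^{n-1}\Psi(s,v(s)y)}{g(y)},\qquad G_{\mathbf k}(s)=\int G(s,y)h_{\mathbf k}(y)g(y)\,dy .
$$

The support of $G$ lies in a compact set depending only on $K'$. Since $\partial_ih_{\mathbf k}=\sqrt{k_i}\,h_{\mathbf k-e_i}$, integration by parts gives

$$
a_{\mathbf k}(s):=\int h_{\mathbf k}\bigl(z/v(s)\bigr)\,\partial_{z_i}\Psi(s,z)\,dz=-\sqrt{k_i}\,G_{\mathbf k-e_i}(s),
$$

which vanishes if $k_i=0$. Apply Lemma A.1 to each nonzero $a_{\mathbf k}$, and let $W$ be the orthogonal sum of the resulting variables. As $k_i\le|\mathbf k|$,

$$
\mathbb EW^2\le C\sum_{\mathbf k}\|G_{\mathbf k}\|_{(\alpha)}^2+C\sum_{\mathbf k}(1+|\mathbf k|)^{\alpha/H}\|G_{\mathbf k}\|_{L^2}^2 .
$$

By Parseval's identity, the first sum equals $\int\|G(\cdot,y)\|^2_{(\alpha)}g(y)\,dy$. This is at most $C\|G\|_{(\alpha)}^2\le C\|\Psi\|_{(\alpha)}^2$, with the last two norms taken on $\mathbb R^{d+n}$. Here we use that smooth multipliers and diffeomorphisms act boundedly on Sobolev functions with fixed compact support.

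For the second sum, recall that $h_{\mathbf k}$ is an eigenfunction of $\mathcal N=-\Delta+y\cdot\nabla$ with eigenvalue $|\mathbf k|$. For a fixed cutoff $\zeta\in C_c^\infty(\mathbb R^n)$,

$$
\|(1+\mathcal N)^{q/2}(\zeta F)\|_{L^2(g)}\le C_q\|F\|_{(q)},\qquad q\ge0 .
$$

This is immediate for even integers $q$ and follows for the others by interpolation. Taking $q=\alpha/H$ bounds the second sum by $C\int\|\Psi(s,\cdot)\|^2_{(\alpha/H)}ds$. Since $H<1$, the two bounds give (2.2). In particular, the series defining $W$ converges.

Fix $s\in\mathcal S\setminus\{0\}$. By construction, $\mathbb E[W\varphi(X(s))]=\int\varphi\,\partial_{z_i}\Psi(s,\cdot)$ whenever $\varphi=h_{\mathbf k}(\cdot/v(s))$. Both sides are continuous in the $L^2$ norm of $\varphi(X(s))$, so the identity holds for all bounded $\varphi$. Taking $\varphi=\phi(s,\cdot)$ and integrating in $s$ gives (2.1). ∎

## Appendix B. Lower bounds

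In Appendices B–D, $r>0$ is a small target accuracy, and

$$
N_1=r^{-1/\beta_1},\qquad N_2=r^{-1/\beta_2},\qquad \ell=\begin{cases}1,&n=1,\\ \log N_2,&n=2,\\ N_2^{n-2},&n\ge3.\end{cases}
$$

Then

$$
N_1^{2d}N_2^n=r^{-\kappa_0},\qquad N_1^dN_2^{n+d/H}=r^{-\kappa_{\rm o}(H)},\qquad N_1^{2d+2H}\ell=r^{-\kappa_{\rm u}(H)}(\log N_2)^{\mathbf 1_{n=2}} . \tag{B.1}
$$

We use Assouad's method [18] with an averaged information bound, as in adaptive sensing [1].

**Lemma B.1.** *Let $\varphi_1,\dots,\varphi_J$ have disjoint supports and $\|\varphi_j\|^2_{L^2(K)}\ge\Delta$. Suppose that, for every $\omega\in\{0,1\}^J$, the kernel $\phi_\omega=\sum_j\omega_j\varphi_j$ lies in $\mathcal F$ and*

$$
\frac1{JM}\sum_{j,m}\mathbb E_{\phi_\omega}\|R_{\varphi_j}[u_m]\|^2_{L^2(\Omega)}\le\bar\sigma^2 .
$$

*Then $\mathcal R\ge J\Delta/16$.*

*Proof.* Flip the $j$th coordinate of $\omega$. By the chain rule, the Kullback–Leibler divergence between the two laws of the data is $(2\sigma^2)^{-1}\sum_m\mathbb E_{\phi_\omega}\|R_{\varphi_j}[u_m]\|^2$, also for adaptive designs. Its average over $j$ and $\omega$ is at most $1/2$. By the Pinsker and Jensen inequalities, the average total variation distance is at most $1/2$.

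Under the uniform prior on $\omega$, any estimator of $\omega$ therefore makes at least $J/4$ errors on average. Given $\hat\phi$, choose $\hat\omega_j$ by best $L^2$ fit on $K\cap\operatorname{supp}\varphi_j$. Each error contributes at least $\Delta/4$ to the loss. ∎

**Lemma B.2.** *For sufficiently small $r$, we have $\mathcal R\ge cr^2$ in each of the following cases. In (a) the constants do not depend on the design.*

*(a) The design is arbitrary and $r^{2+\kappa_0}\le\bar\sigma^2$.*

*(b) The design is Gaussian, $V(t)\ge c|t|^{2H}$ near $0$ for some $H\in(0,1]$, and $r^{2+\kappa_{\rm o}(H)}\le\bar\sigma^2$.*

*(c) The design is Gaussian, and some $t$ with $|t|=1/N_1$ satisfies $r^2N_1^{-2d}V(t)\le\ell\,\bar\sigma^2$.*

*Proof.* Choose closed balls with $D_0\times Z_0\subset K$ and $0\notin Z_0$. In the concentric half of $D_0$, choose $\asymp N_1^d$ points $s_j$ that are $4/N_1$-separated. Let $\chi_j(s)=\chi(N_1(s-s_j))$, where $\chi\ne0$ is smooth and supported in the open ball of radius $1/2$.

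Each sum $\phi_\omega$ below vanishes at $z=0$ and satisfies

$$
|\partial_s^i\phi_\omega|\le C_ic_1rN_1^{|i|},\qquad |\partial_z^i\phi_\omega|\le C_ic_1rN_2^{|i|}.
$$

It thus lies in $\mathcal F$ when the constant $c_1$ is small. In each case $J\Delta\asymp c_1^2r^2$. It remains to bound the average in Lemma B.1 by $Cc_1^2\bar\sigma^2$.

**Case (a).** Let $\psi\ne0$ be smooth and supported in the open ball of radius $1/2$ in $\mathbb R^n$, and put

$$
\varphi_{j,y}(s,z)=c_1r\,\chi_j(s)\,\psi(N_2(z-y)).
$$

Let $y$ range over the points of a translate of $N_2^{-1}\mathbb Z^n$ in the concentric half of $Z_0$. There are $\asymp N_2^n$ such points. The supports are disjoint, so for every input and every $x$,

$$
\sum_y|R_{\varphi_{j,y}}[u](x)|^2\le\Bigl(\sum_y|R_{\varphi_{j,y}}[u](x)|\Bigr)^2\le Cc_1^2r^2N_1^{-2d}.
$$

By (B.1), the average over $y$ is at most $Cc_1^2r^{2+\kappa_0}$.

**Case (b).** Use the same functions, with $\psi$ a sufficiently high power of the Laplacian applied to a bump, so that $\int|\widehat\psi|^2|\xi|^{-d/H}d\xi<\infty$. The hypothesis on $V$ gives

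$$
\mathbb E\Bigl|\int\chi_j(s)e^{i\xi\cdot X(s)}ds\Bigr|^2=\iint\chi_j(s)\chi_j(s')e^{-|\xi|^2V(s-s')/2}ds\,ds'\le CN_1^{-d}|\xi|^{-d/H}.
$$

By Plancherel's theorem in $y$ and the stationarity of the increments,

$$
\int_{\mathbb R^n}\mathbb E\|R_{\varphi_{j,y}}[u]\|^2dy\le Cc_1^2r^2N_1^{-d}N_2^{-2n}\int|\widehat\psi(\xi/N_2)|^2|\xi|^{-d/H}d\xi\le Cc_1^2r^{2+\kappa_{\rm o}(H)} .
$$

Sum over $j$. For some translate of the lattice, the sum over its points $y$ is at most $N_2^n$ times the integral. This translate gives the required average.

**Case (c).** If $V\equiv0$, the outputs carry no information and the claim is trivial. Otherwise, since $\sqrt V$ is even and subadditive, $\{V=0\}$ is a proper closed subgroup of $\mathbb R^d$ and has empty interior. We may thus choose $D_0$ so that $V\ge c$ on it.

Let $\zeta$ be smooth, equal to one near $0$, and supported in a centered ball disjoint from $Z_0$. Define

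$$
\theta(z)=\begin{cases}1-\zeta(z),&n=1,\\ 1-q^{-1}\sum_{i=1}^q\zeta(2^iz),\quad q=\lfloor\log_2N_2\rfloor,&n=2,\\ 1-\zeta(N_2z),&n\ge3.\end{cases}
$$

Then $\theta(0)=0$, $\theta=1$ on $Z_0$, and $\|\nabla\theta\|_{L^2}^2\le C/\ell$. For $n=2$, the last bound holds because the gradients of the summands have supports with bounded overlap. Put

$$
\varphi_j(s,z)=c_1r\,[\chi_j(s)-\chi_j(s-t)]\,\theta(z),
$$

so that

$$
R_{\varphi_j}[u](0)=c_1r\int\chi_j(s)\,[\theta(X(s))-\theta(X(s+t))]\,ds .
$$

Let $Z=X(s+t)-X(s)$ and $X_\lambda=X(s)+\lambda Z$ for $0\le\lambda\le1$. For small $t$, each component of $X_\lambda$ has standard deviation $v_\lambda\ge\sqrt{V(s)}-\sqrt{V(t)}\ge c$. Gaussian conditioning gives

$$
\mathbb E\bigl[|Z|^2\mid X_\lambda=z\bigr]\le V(t)\bigl(n+|z|^2/v_\lambda^2\bigr).
$$

The product of this with the density of $X_\lambda$ is at most $CV(t)$. Consequently,

$$
\mathbb E|\theta(X(s+t))-\theta(X(s))|^2\le\int_0^1\mathbb E\bigl[|\nabla\theta(X_\lambda)|^2|Z|^2\bigr]d\lambda\le CV(t)/\ell .
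$$

Minkowski's inequality now gives $\mathbb E\|R_{\varphi_j}[u]\|^2\le Cc_1^2r^2N_1^{-2d}V(t)/\ell\le Cc_1^2\bar\sigma^2$. ∎

## Appendix C. Proofs of Theorems 3.1 and 4.2

Let $\Phi_1\in C_c^\infty(\mathbb R^d)$ and $\Phi_2\in C_c^\infty(\mathbb R^n)$ have integral one and vanishing moments of orders $1$ to $\lceil\max(\beta_1,\beta_2)\rceil$. Write $\Phi_{1,N}=N^d\Phi_1(N\cdot)$ and $\Phi_{2,N}=N^n\Phi_2(N\cdot)$. Applying Taylor's formula first in $z$ and then in $s$ gives

$$
\iint\Phi_{1,N_1}(s-s_0)\,\Phi_{2,N_2}(z-z_0)\,\phi(s,z)\,ds\,dz=\phi(s_0,z_0)+O(r), \tag{C.1}
$$

uniformly for $\phi\in\mathcal F$, $z_0\in\mathbb R^n$, and $s_0$ in a compact subset of $\mathcal S$.

For the upper bounds it suffices to control the mean squared error uniformly over the points $(s_0,z_0)\in K$. Indeed, $\mathcal F$ is equicontinuous, so we may estimate on a fine finite grid and extend by nearest neighbors.

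*Proof of Theorem 3.1.* **Lower bound.** Since $V(t)\asymp|t|^{2H}$, Lemma B.2(b) gives the second term of (3.1). By (B.1), Lemma B.2(c) applies when $r^2$ is a small multiple of the first term.

**The estimator.** We first write $\delta_{z_0}-\delta_0$ as a divergence. Let $E(z)=\zeta(z)\,z/(|\mathbb S^{n-1}||z|^n)$, where $\zeta\in C_c^\infty$ equals one near $0$. This is a cut-off gradient of the Newton potential. Hence $|\widehat E(\xi)|\le C(1+|\xi|)^{-1}$ and $\operatorname{div}E=\delta_0-F$ with $F\in C_c^\infty$. The compactly supported field

$$
\Theta(z)=E(z-z_0)-E(z)-z_0\int_0^1F(z-\lambda z_0)\,d\lambda
$$

satisfies $\operatorname{div}\Theta=\delta_{z_0}-\delta_0$ and $|\widehat\Theta(\xi)|\le C(1+|\xi|)^{-1}$, uniformly for bounded $z_0$.

Let $W$ be given by Lemma 2.4 for $\Psi(s,z)=\Phi_{1,N_1}(s-s_0)\,(\Phi_{2,N_2}*\Theta)(z)$. Following the cross-correlation idea of Lee and Schetzen [12], set

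$$
\hat\phi(s_0,z_0)=\frac1{M|\Omega|}\sum_{m=1}^M\langle b_m,w_m\rangle,\qquad w_m(x)=W\bigl(u_m(x+\cdot)-u_m(x)\bigr).
$$

**Bias.** For each $x$, the field $u_m(x+\cdot)-u_m(x)$ has the law of $X$. By (2.1) and (C.1), the mean of the estimator is $\phi(s_0,z_0)-\phi(s_0,0)+O(r)$, and $\phi(s_0,0)=0$.

**Variance.** Since $|R_\phi|\le\mathcal E|\mathcal S|$ and $\sigma\ge\sigma_0$, the variance is at most $C(1+\sigma^2)M^{-1}\mathbb EW^2\le C\bar\sigma^2\,\mathbb EW^2$. By (2.2) and the identity $2\alpha/H-2=d/H$,

$$
\mathbb EW^2\le C\int|\widehat\Phi_2(\xi/N_2)|^2\Bigl(\frac{N_1^{2d+2H}}{(1+|\xi|)^2}+N_1^d(1+|\xi|)^{d/H}\Bigr)d\xi\le C\bigl(N_1^{2d+2H}\ell+N_1^dN_2^{n+d/H}\bigr).
$$

**Bias-variance tradeoff.** Take $r^2$ equal to the right side of (3.1). By (B.1), the variance is then $O(r^2)$. ∎

*Proof of Theorem 4.2.* (i) Put $H_0=\min(H^*,1)$. If $V(t)\ge c|t|^{2H_0}$ near $0$, Lemma B.2(b) gives the claim. Otherwise there are nonzero $t_j\to0$ with $V(t_j)=o(|t_j|^{2H_0})$.

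Suppose first that $H^*\le1$, so that $\kappa^*=\kappa_{\rm u}(H^*)$. Put $r_j=|t_j|^{\beta_1}$ and $M_j=\lfloor\sigma^2r_j^{-2-\kappa^*}\rfloor$. By (B.1), Lemma B.2(c) applies for large $j$. It gives $\mathcal R\ge cr_j^2\ge c\,\bar\sigma^{4/(2+\kappa^*)}$ at $M=M_j$.

Suppose next that $H^*>1$. Pass to a subsequence with $t_j/|t_j|\to e$. For $a>0$, continuity and subadditivity give

$$
\sqrt{V(ae)}=\lim_j\sqrt{V\bigl(\lfloor a/|t_j|\rfloor t_j\bigr)}\le\lim_j a\sqrt{V(t_j)}/|t_j|=0 .
$$

Lemma B.2(c), with a fixed small $t=ae$, shows that $\mathcal R$ does not tend to zero.

The statements about attaining the exponent follow from Theorem 3.1.

(ii) At $H=\beta_1/\beta_2$ we have $\kappa_{\rm u}=\kappa_{\rm o}=\kappa_0$. At every other $H$, one of $\kappa_{\rm u},\kappa_{\rm o}$ exceeds $\kappa_0$. Now compare Theorems 3.1 and 4.1.

(iii) By (3.2), $H_0\le\beta_1/\beta_2$, with equality exactly when $n\ge2$ and $\beta_1\le\beta_2$. When the inequality is strict, $\kappa^*=\kappa_{\rm o}(H_0)>\kappa_0$. The last assertion follows from (i) and Theorem 4.1. ∎

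## Appendix D. Proof of Theorem 4.1

The lower bound is Lemma B.2(a). For the upper bound, let $Q=[0,P]^d$. The operator commutes with translations. Using each of $M_0$ suitable translates of an input $u$ a total of $\lfloor M/M_0\rfloor$ times, we observe $R_\phi[u]$ on $Q$ with noise level at most $\sqrt{2M_0}\,\bar\sigma$. We now construct $u$.

**Reduction to $2n$ differences.** For $1\le i\le n$, let $\nu_i$ be the point mass at the unit vector $e_i$, and let $\nu_{n+i}$ be the uniform law on the segment $[0,e_i]$. Define

$$
D_j\phi(s,y)=\int\phi(s,y+z)\,\nu_j(dz)-\phi(s,y),\qquad 1\le j\le2n .
$$

The $y_i$-derivative of $\phi+D_{n+i}\phi$ is $D_i\phi$. Hence

$$
\phi(s,y+ae_i)-\phi(s,y)=\int_0^aD_i\phi(s,y+\lambda e_i)\,d\lambda-D_{n+i}\phi(s,y+ae_i)+D_{n+i}\phi(s,y). \tag{D.1}
$$

Starting from $\phi(s_0,0)=0$, we reach $\phi(s_0,z_0)$ in $n$ such steps. By Minkowski's inequality, it suffices to give linear estimators of $D_i\phi(s_0,y_0)$, $1\le i\le2n$, with root mean squared error $O(r)$, uniformly for $y_0$ in a bounded set. Let $B\subset\mathbb R^n$ be a ball containing the unit neighborhood of that set.

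**A code in the bond variable.** We use a quadratic-residue pattern, as in coded aperture imaging [8]. Choose an odd prime $N\asymp N_1$ and put $h=P/N$. Identify $(\mathbb Z/N\mathbb Z)^d$ with the additive group of the field with $N^d$ elements. Its quadratic character $\vartheta$ takes values in $\{0,\pm1\}$ and satisfies the classical identity

$$
\sum_a\vartheta(a)\vartheta(a+b)=N^d\,\mathbf 1_{b=0}-1 .
$$

Let $\Pi(x)=\vartheta(\lfloor x/h\rfloor)$ and $\Lambda(s)=\prod_{i=1}^d(1-|s_i|)_+$. The identity gives

$$
P^{-d}\int_Q\Pi(x)\Pi(x+s)\,dx=\sum_{k\in\mathbb Z^d}\Lambda\Bigl(\frac{s-Pk}h\Bigr)-N^{-d}. \tag{D.2}
$$

We may take $\Phi_1=\Lambda*\widetilde\Phi$ with $\widetilde\Phi\in C_c^\infty$, since the moment conditions form a triangular system for the moments of $\widetilde\Phi$. Let $\tau=(2\delta,0,\dots,0)$. The sets $\mathcal S+j\tau$, $0\le j\le2n$, are disjoint modulo $P\mathbb Z^d$. Define

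$$
q_i(x)=(Ph)^{-d}\int\widetilde\Phi(a)\bigl[\Pi(x+s_0+ha+i\tau)-\Pi(x+s_0+ha)\bigr]da .
$$

For small $h$, for $s\in\mathcal S$ and for $1\le i,j\le2n$, (D.2) and this disjointness give

$$
|q_i|\le CN_1^d,\qquad\int_Qq_i=0,\qquad\int_Qq_i(x)\,\Pi(x+s+j\tau)\,dx=\mathbf 1_{i=j}\,\Phi_{1,1/h}(s-s_0). \tag{D.3}
$$

**The input.** Divide $[0,1)$ into equal intervals $I_0,\dots,I_{2n}$. We define a bounded Borel map $U(x,t)$, of period one in $t$, as follows.

- On $I_0$, let $U(x,t)=-Y(t)$, where $Y$ maps the uniform law on $I_0$ to the uniform law on $B$.
- On $I_j$ with $j\ge1$, let $U(x,\cdot)$ depend on $x$ only through $\Pi_j=\Pi(x+j\tau)$, and let it map the uniform law on $I_j$ to $\frac{1+\Pi_j}2\nu_j+\frac{1-\Pi_j}2\delta_0$.

Then, for a function $F_0$ that does not depend on $x$,

$$
\int_0^1\!\!\int_{\mathcal S}\phi\bigl(s,U(x+s,t')+y\bigr)\,ds\,dt'=F_0(y)+\frac1{4n+2}\sum_{j=1}^{2n}\int_{\mathcal S}\Pi(x+s+j\tau)\,D_j\phi(s,y)\,ds . \tag{D.4}
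$$

For $\varrho>0$, let $t(x)$ be the fractional part of $x_1/\varrho$. The input and the weight are

$$
u(x)=U(x,t(x)),\qquad w(x)=2(2n+1)^2|B|\;q_i(x)\,\mathbf 1_{I_0}(t(x))\,\Phi_{2,N_2}\bigl(Y(t(x))-y_0\bigr).
$$

We estimate $D_i\phi(s_0,y_0)$ by pairing the observed output on $Q$ with $w$.

**Bias.** Fix $r$ and put $x'=x+s$. Then $\int_Qw\,R_\phi[u]$ has the form $\iint F(x,x',t(x),t(x'))\,dx\,dx'$, with $F$ bounded and of bounded support in $(x,x')$. The functions $F(\cdot,\cdot,t,t')$ are equicontinuous over $t,t',\phi,s_0,y_0$ away from a closed null set. This set consists of the points where $x\in\partial Q$, where $x'-x\in\partial\mathcal S$, or where some $x'+j\tau$ lies on a face of the $h$-mesh.

Freeze $(x,x')$ on each cube of the grid $\varrho\mathbb Z^{2d}$. It follows that, as $\varrho\to0$, the integral converges uniformly in $\phi,s_0,y_0$ to the integral of the average of $F$ over $(t,t')$. By (D.3) and (D.4), this limit is

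$$
\iint\Phi_{1,1/h}(s-s_0)\,\Phi_{2,N_2}(y-y_0)\,D_i\phi(s,y)\,ds\,dy=D_i\phi(s_0,y_0)+O(r),
$$

where we used (C.1) with $1/h\asymp N_1$. Choose $\varrho<1$ so small that the error in the limit is at most $r$. This fixes one input that serves all $\phi,i,s_0,y_0$.

**Variance.** By the bound on $q_i$ and the periodicity of $t(x)$, we have $\|w\|^2_{L^2(Q)}\le CN_1^{2d}N_2^n$. The variance is therefore at most $C\bar\sigma^2r^{-\kappa_0}$. Taking $r^{2+\kappa_0}=\bar\sigma^2$ completes the proof. ∎

## Appendix E. Proof of Proposition 3.2

Here $M$ and the inputs are fixed, and the constants may depend on them. Let the inputs have Hölder exponent $\mu\in(0,1]$, and fix an integer $q\ge1$. For large $N$, put $N'=N^{1/\mu}$.

In the set $D_0\times Z_0$ of Appendix B, place $J\asymp N'^dN^n$ disjoint translates of a smooth bump, rescaled to width $1/N'$ in $s$ and $1/N$ in $z$. Let $\phi$ be a linear combination of them whose largest coefficient has modulus one. Then

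$$
R_\phi[u_m](x)=G_m(x,u_m(x)),\qquad G_m(x,y)=\int\phi\bigl(x'-x,\,u_m(x')-y\bigr)\,dx',
$$

and $|\partial_x^i\partial_y^jG_m|\le C_{ij}N'^{|i|}N^{|j|}$.

Put $\theta=n/(2d)$, and take a net of $\Omega$ with spacing $(N'N^\theta)^{-1}$. At each net point $x$ and for each $m$, require all derivatives of $G_m$ of order less than $q$ to vanish at $(x,u_m(x))$. These are at most $C_qN'^dN^{n/2}$ homogeneous linear conditions on the coefficients. For large $N$ this is fewer than $J$, so some normalized $\phi$ satisfies them.

Within one spacing of a net point, $u_m$ changes by at most $CN^{-1-\theta\mu}$. Taylor's formula therefore gives $|R_\phi[u_m]|\le C_qN^{-q\theta\mu}$ on $\Omega$.

There is an exponent $A$, independent of $q$, such that $cN^{-A}\phi\in\mathcal F$ and $\|\phi\|_{L^2(K)}\ge cN^{-A}$. Take $N$ to be a large multiple of $\sigma^{-1/(q\theta\mu)}$. Lemma B.1, applied to the single function $cN^{-A}\phi$, gives

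$$
\mathcal R\ge c_q\,\sigma^{4A/(q\theta\mu)}
$$

for small $\sigma$. Since $q$ is arbitrary, the proposition follows. ∎
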